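\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On the Optimal Linear Convergence Rate of the Generalized\\
Proximal Point Algorithm for Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the inverse of a maximal monotone operator is Lipschitz continuous at $0$ with modulus $a$, the proximal point algorithm (PPA) with parameter $c$ converges with Rockafellar's factor $a/\sqrt{a^2+c^2}$. A rotation shows that this factor is optimal and that relaxation cannot reduce it. A rotation is not a subdifferential, so this leaves open the optimal factor for convex minimization and for the augmented Lagrangian method. We determine it for every $c>0$ and every relaxation factor $\gamma\in(0,2)$. It is governed by the plane curve $u'=\sqrt{u^2+v^2}$, $v'=\sqrt{1-u^2-v^2}$, which starts at the origin and meets the unit circle at $(u_*,v_*)\approx(0.565,0.825)$. For instance, the optimal factor is $a/\sqrt{a^2+2u_*ac+c^2}$ when $\gamma=1$ and $c/a$ exceeds a threshold of about $0.64$. We also find the best relaxation factor. It is always larger than $1$, and no other update based on one resolvent evaluation contracts more. Finally, the worst-case R-linear factor is $1-\gamma c/(\sqrt2a)+O(c^2/a^2)$ as $c/a\to0$. This is faster than any one-step bound on the distance can show, and slower than for quadratic functions.
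\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $f:H\to(-\infty,\infty]$ be closed, proper and convex. Minimizing $f$ amounts to finding a point $z^*$ that solves
\begin{equation}\label{prob}
0\in T(z),\qquad T=\partial f .
\end{equation}
Write $J_{cT}=(I+cT)^{-1}$. Given proximal parameters $c_k\ge\kappa>0$ and a relaxation factor $\gamma\in(0,2)$, the generalized proximal point algorithm (PPA) of \cite{EB,GT} is
\begin{equation}\label{exact}
z^{k+1}=(1-\gamma)z^k+\gamma J_{c_kT}(z^k).
\end{equation}
The choice $\gamma=1$ gives the PPA of \cite{Mar,Rock}. We also consider the inexact version studied by Tao and Yuan \cite{TY}, in which $\delta_k\ge0$ and $\sum_k\delta_k<\infty$:
\begin{equation}\label{inexact}
z^{k+1}=(1-\gamma)z^k+\gamma\bar z^k,\qquad
\|\bar z^k-J_{c_kT}(z^k)\|\le\delta_k\|z^k-z^{k+1}\|.
\end{equation}

Suppose that $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$ (Definition \ref{lip}). Take $c_k\equiv c$ and put $\sigma=c/a$. For any maximal monotone $T$, Rockafellar \cite{Rock} proved that the PPA eventually contracts $\|z^k-z^*\|$ by the factor $1/\sqrt{1+\sigma^2}$. Tao and Yuan \cite{TY} extended this to (\ref{exact}) and (\ref{inexact}), and showed by a rotation of the plane that their factor is optimal for $\gamma\ge1$. Gu and Yang \cite{GY} settled the case $\gamma<1$. The optimal factor for maximal monotone operators is therefore known. It equals
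\begin{equation}\label{mono}
\max\Big\{\sqrt{1-\gamma(2-\gamma)\tfrac{\sigma^2}{1+\sigma^2}},\
\big|1-\tfrac{\gamma\sigma}{1+\sigma}\big|\Big\}.
\end{equation}

The first application in \cite{TY} is the generalized augmented Lagrangian method (ALM). There $T$ is a subdifferential, so the rotation cannot occur. Moreover, (\ref{mono}) is smallest at $\gamma=1$, although a main reason for studying (\ref{exact}) is that relaxation speeds up the PPA in practice. This raises two questions. \emph{What is the optimal factor under the same assumption when $T=\partial f$? Does relaxation improve it?}

The closest result we know is due to Bauschke, Dao, Noll and Phan \cite[Corollary 3.7]{BDNP}, who inserted the quadratic growth of $f$ into Rockafellar's proof. With the growth constant $1/(2a)$ implied by the assumption, their argument gives the factor $1/\sqrt{1+\sigma+\sigma^2}$ for $\gamma=1$. Quadratic functions give only the lower bound $1/(1+\sigma)$. Other upper bounds come from the equivalence between error bounds, quadratic growth and the Polyak--{\L}ojasiewicz inequality; see \cite{BNPS,LDZ}. Under the last condition the exact rate for function values is known \cite{CCSW,CK}, and in our setting it yields the R-linear factor $1/(1+\sigma/2)$. For smooth problems under second-order conditions, Bertsekas \cite[Section 2.3]{Ber} showed by an eigenvalue analysis that longer multiplier steps improve the ALM.

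We answer both questions completely. The main step is to find all possible positions of $x-z^*$ relative to a subgradient $w\in\partial f(x)$ (Theorem \ref{region}). For monotone operators these positions fill a half-disc. For subdifferentials they fill a smaller region, bounded by the curve described in the abstract. This gives the optimal factor $q(\gamma,\sigma)$ for all parameters (Theorem \ref{main}), and the best relaxation factor, which always lies in $(1,2)$ (Theorem \ref{best}). The factor $q$ is the upper limit of the error ratios along a single sequence in $\R^2$ (Theorem \ref{orbit}). We also determine the worst-case R-linear factor asymptotically, as $\sigma\to\infty$ and as $\sigma\to0$ (Theorems \ref{large} and \ref{small}).

Several of our tools have precedents. Encoding a pair of vectors by a complex number is the idea of the scaled relative graph \cite{RHY}. Subgradient flows are a standard way to integrate a slope inequality \cite{BNPS}. Constructing worst cases by convex interpolation follows \cite{THG}, and it is known that imposing the defining inequalities of a class only at the data points can lose information \cite{RHT}. The construction in Theorem \ref{interp} is in the spirit of \cite{ALL}, where convex envelopes are shown to preserve viscosity supersolutions.

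Section \ref{pre} collects preliminaries, and Section \ref{assump} analyzes the assumption for convex functions. Sections \ref{secexact} and \ref{secinexact} treat the exact and inexact versions. Section \ref{secR} concerns R-linear factors and Section \ref{secalm} the ALM. Section \ref{concl} states what remains open.

\section{Preliminaries}\label{pre}

\subsection{Some Definitions}

\begin{definition}[\cite{Rock}]\label{lip}
The operator $T^{-1}$ is \emph{Lipschitz continuous at $0$ with modulus $a>0$} if $T^{-1}(0)=\{z^*\}$ and there is $\tau\in(0,\infty]$ such that $w\in T(x)$ and $\|w\|\le\tau$ imply $\|x-z^*\|\le a\|w\|$.
\end{definition}

Replacing $f$ by $a(f(z^*+\cdot)-f(z^*))$, $c_k$ by $c_k/a$ and $\tau$ by $a\tau$ only translates the iterates. In the proofs we may therefore assume that $f$ is \emph{normalized}: $\partial f$ satisfies Definition \ref{lip} with $z^*=0$ and $a=1$, and $f(0)=0$. Let $\F(H)$ be the set of normalized functions for which one can take $\tau=\infty$. With $x^k=J_{\sigma T}(z^k)$, a step of (\ref{exact}) with proximal parameter $\sigma$ reads
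\begin{equation}\label{step}
w^k\in\partial f(x^k),\qquad z^k=x^k+\sigma w^k,\qquad z^{k+1}=x^k+(1-\gamma)\sigma w^k .
\end{equation}

\begin{definition}
A convex function $h:H\to\R$ is \emph{admissible} if, for every $R>0$, it is $R$-Lipschitz on the ball $\|w\|\le R$. Equivalently, $h$ is continuous and $\|y\|\le\|w\|$ whenever $y\in\partial h(w)$.
\end{definition}

If $h$ is admissible, then $\partial h(0)=\{0\}$. Since $\partial h^*=(\partial h)^{-1}$, it follows that $h^*+h(0)\in\F(H)$.

\begin{definition}
A \emph{path from $x$} is a locally Lipschitz map $y:[0,\infty)\to H$ with $y(0)=x$ and $y(t)\to0$ as $t\to\infty$. Its \emph{cost} is $C_y(t)=\int_0^t\|y\|\,\|\dot y\|$.
\end{definition}

We identify $\R^2$ with $\CC$, so that $\langle x,w\rangle=\re(x\bar w)$.

\subsection{A Plane Curve}

Let $\Gamma(s)=u(s)+iv(s)$ be the solution of
\begin{equation}\label{ode}
u'=r,\qquad v'=\sqrt{1-r^2},\qquad r=\sqrt{u^2+v^2},\qquad \Gamma(0)=0 .
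\end{equation}
The right-hand side is locally Lipschitz in the open unit disc. The curve has unit speed, $u$ and $v$ increase strictly, and $u'+v'\ge1$. Hence $\Gamma$ reaches the unit circle at a finite parameter $L$. We write $\Gamma(L)=u_*+iv_*$. Numerically $u_*\approx0.565$ and $v_*\approx0.825$; no proof below uses these values. For $0<s\le L$, define angles $\alpha,\theta\in[0,\pi/2]$ and $\psi$ by
\[
\sin\alpha=r,\qquad (u,v)=r(\sin\theta,\cos\theta),\qquad \psi=\alpha-\theta,
\]
and let all three vanish at $s=0$. Note that $\cos\psi(L)=u_*$ and $\sin\psi(L)=v_*$.

\begin{lemma}\label{curve}
The functions $r,\alpha,\theta,\psi$ are continuous and strictly increasing on $[0,L]$. On $(0,L)$ we have $r'=\cos\psi$ and $r\theta'=\sin\psi$.
\end{lemma}
\begin{proof}
Clearly $r$ and $\alpha$ increase strictly. Since $(u',v')=(\sin\alpha,\cos\alpha)$, integration gives $0<\theta<\alpha$ for $s>0$. In particular $\theta$ and $\psi$ are continuous at $0$. The two identities are (\ref{ode}) in polar coordinates, and the second gives $\theta'>0$. Finally,
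\[
\psi'=\frac{\cos\psi}{\cos\alpha}-\frac{\sin\psi}{\sin\alpha}=\frac{\sin\theta}{\sin\alpha\cos\alpha}>0 .\qedhere
\]
\end{proof}

Let $U,\Theta,\Psi$ denote $u,\theta,\psi$ as functions of $r\in[0,1]$. On $(0,1]$ we have
\begin{equation}\label{Uprime}
U'=\frac r{\cos\Psi},\qquad \Theta'=\frac{\tan\Psi}{r},\qquad \frac{r^2}2<U(r)<r .
\end{equation}
Our main object is the compact set
\[
\Omega=\{\zeta\in\CC:\ |\zeta|\le1,\ \re\zeta\ge U(|\zeta|)\}.
\]
It is bounded by $\Gamma$, its mirror image and an arc of the unit circle. The subset $\Omega'$ on which $\re\zeta>U(|\zeta|)$ is dense in $\Omega$.

\begin{lemma}\label{radius}
For $\mu\in\R$ let $\rho(\mu)=\max_{\zeta\in\Omega}|\zeta-\mu|$. Then
\[
\rho(\mu)=\left\{\begin{array}{lll}
1-\mu, & \mu\le0, & \text{attained at }1,\\
\sqrt{1-2u_*\mu+\mu^2}, & 0\le\mu\le u_*, & \text{attained at }\Gamma(L),\\
\cos\theta(s), & \mu=\cos\psi(s)\in[u_*,1], & \text{attained at }\Gamma(s),\\
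\mu, & \mu\ge1, & \text{attained at }0 .
\end{array}\right.
\]
Moreover, $\rho(\mu)>|\mu|$ for $\mu<1$.
\end{lemma}
\begin{proof}
We maximize $|\zeta|^2-2\mu\re\zeta$. The case $\mu\le0$ is clear. For $\mu\ge0$ and fixed $|\zeta|$, the maximum is attained on $\Gamma$. Along $\Gamma$ we have $(r^2-2\mu u)'=2r(\cos\psi-\mu)$, and $\cos\psi$ decreases from $1$ to $u_*$. This locates the maximizers and shows that the maximum is positive for $\mu<1$. The third value follows from
\begin{equation}\label{trig}
\Gamma-\cos\psi=\sin\alpha\,(\sin\theta+i\cos\theta)-\cos(\alpha-\theta)=\cos\theta\,(-\cos\alpha+i\sin\alpha).
\end{equation}
The other values are immediate.
\end{proof}

\subsection{Some Known Results}

We need the basic properties of subgradient flows \cite[Chapter III]{Bre} and one fact from \cite[Sections 3.1 and 4.1]{TY}.

\begin{lemma}\label{brezis}
Let $f$ be closed, proper and convex, let $0$ minimize $f$, and let $w\in\partial f(x)$. There is a Lipschitz map $y:[0,\infty)\to H$ with $y(0)=x$ such that $-\dot y\in\partial f(y)$ and $\|\dot y\|\le\|w\|$ almost everywhere. Moreover, $\|y(t)\|$ is nonincreasing and $f(x)-f(y(t))=\int_0^t\|\dot y\|^2$.
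\end{lemma}

\begin{lemma}\label{known}
If (\ref{prob}) has a solution, then every sequence generated by (\ref{exact}) or (\ref{inexact}) satisfies $\|z^k-J_{c_kT}(z^k)\|\to0$.
\end{lemma}

\section{Study of the Assumption for Convex Functions}\label{assump}

The proofs in \cite{GY,Rock,TY} use the assumption only at the point $J_{c_kT}(z^k)$. We use it along the whole subgradient flow that starts there.

\begin{lemma}\label{flow}
Let $f$ be normalized, $w\in\partial f(x)$ and $\|w\|\le\tau$. There is a path $y$ from $x$, with $\|y(t)\|$ nonincreasing, such that $f(y(t))+C_y(t)\le f(x)$ for all $t$.
\end{lemma}
\begin{proof}
Take $y$ from Lemma \ref{brezis}. Since $\|\dot y\|\le\tau$, we have $\|y\|\le\|\dot y\|$ almost everywhere. This gives the inequality. It also gives $\int_0^\infty\|y\|^2\le f(x)$, so $y(t)\to0$.
\end{proof}

The next theorem shows that such paths carry all the information in the assumption.

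\begin{theorem}\label{interp}
Let $(x_j,w_j,f_j)_{j\in I}$ be any family in $H\times H\times\R$. Put
\[
\ell_j(y)=f_j+\langle w_j,y-x_j\rangle,\qquad \ell=\max\{0,\sup\nolimits_j\ell_j\}.
\]
There is $f\in\F(H)$ with $f(x_j)=f_j$ and $w_j\in\partial f(x_j)$ for all $j$ if and only if $\ell(0)=0$ and, for each $j$, some path $y_j$ from $x_j$ satisfies
\begin{equation}\label{pathcond}
\ell(y_j(t))+C_{y_j}(t)\le f_j\qquad\text{for all }t\ge0 .
\end{equation}
In that case one can take $f=h^*$, where $h$ is the admissible function
\begin{equation}\label{hdef}
h(w)=\max\Big\{0,\ \sup_{j,t}\big[\langle w,y_j(t)\rangle-f_j+C_{y_j}(t)\big]\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Any such $f$ satisfies $f\ge\ell$, so necessity follows from Lemma \ref{flow}.

For sufficiency, note that (\ref{pathcond}) gives $C_{y_j}(t)\le f_j$. Hence $h(0)=0$. Let $\|w\|\le R$ with $R>0$, and suppose that $\|y_j(t)\|>R$. Let $t'>t$ be the first later time at which $\|y_j(t')\|=R$. Then
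\[
C_{y_j}(t')-C_{y_j}(t)\ge R\|y_j(t)-y_j(t')\|\ge\langle w,y_j(t)-y_j(t')\rangle .
\]
So the term $(j,t)$ in (\ref{hdef}) is at most the term $(j,t')$. On the ball of radius $R$, the supremum may thus be restricted to terms with $\|y_j(t)\|\le R$. It follows that $h$ is finite and $R$-Lipschitz on this ball. Hence $h$ is admissible and $h^*\in\F(H)$.

Now fix $k\in I$. By (\ref{pathcond}), every term of the supremum at $w=w_k$ is at most $\langle w_k,y_j(t)\rangle-\ell_k(y_j(t))=-\ell_k(0)$, and $-\ell_k(0)\ge0$. Thus $h(w_k)\le\langle w_k,x_k\rangle-f_k$. The term $(k,0)$ gives $h\ge\langle\cdot,x_k\rangle-f_k$. Therefore $x_k\in\partial h(w_k)$ and $h^*(x_k)=f_k$.
\end{proof}

For a single data point the path condition can be solved explicitly.

\begin{lemma}\label{paths}
For every $\zeta\in\Omega$ there is a path $y$ from $\zeta$ in $\CC$ with
\[
|y(t)|\le1,\qquad \re y(t)\ge0,\qquad \re y(t)+C_y(t)\le\re\zeta\qquad\text{for all }t .
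\]
If $\zeta\in\Omega'$, then also $C_y(\infty)<\re\zeta$.
\end{lemma}
\begin{proof}
By symmetry, assume $\im\zeta\ge0$. Move horizontally to the left until $\re y=U(|y|)$. This happens no later than on the imaginary axis, and the point reached lies on $\Gamma$. Then follow $\Gamma$ back to $0$ and stay there. On $\Gamma$ the cost equals the decrease of $\re y$, because $u'=r$. On the horizontal segment $|y|<1$ except possibly at the first point. If this segment has positive length, as it does for $\zeta\in\Omega'$, its cost is strictly less than the decrease of $\re y$.
\end{proof}

For $x,w\in H$ with $w\ne0$, let $\zeta(x,w)$ be the complex number with modulus $\|x\|/\|w\|$, real part $\langle x,w\rangle/\|w\|^2$ and nonnegative imaginary part. Then
\begin{equation}\label{iso}
\|x+tw\|=|\zeta(x,w)+t|\,\|w\|\qquad\text{for all }t\in\R .
\end{equation}

\begin{theorem}\label{region}
\leavevmode
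\begin{itemize}
\item[(1)] If $f$ is normalized, $w\in\partial f(x)$ and $0<\|w\|\le\tau$, then $\zeta(x,w)\in\Omega$.
\item[(2)] For every $\zeta\in\Omega$ there is $f\in\F(\CC)$ with $1\in\partial f(\zeta)$.
\end{itemize}
\end{theorem}
\begin{proof}
For (2), apply Theorem \ref{interp} to the single triple $(\zeta,1,\re\zeta)$, using the path of Lemma \ref{paths}.

For (1), we may assume $\|w\|=1$ after replacing $f$ by $f(\|w\|\,\cdot)/\|w\|^2$. Then $\|x\|\le1$, and we must show $\langle w,x\rangle\ge U(\|x\|)$. Let $y$ be the path of Lemma \ref{flow}, and set
\[
n(t)=\|y(t)\|,\qquad F(t)=\langle w,x\rangle-C_y(t).
\]
We have $C_y(t)\le f(x)-f(y(t))\le\langle w,x-y(t)\rangle$ and $C_y(t)\le f(x)\le\langle w,x\rangle$. Hence
\begin{equation}\label{Fbound}
F(t)\ge\max\{0,\langle w,y(t)\rangle\}.
\end{equation}

Suppose that $\langle w,x\rangle<U(\|x\|)$. Let $[0,t_1)$, with $0<t_1\le\infty$, be the largest interval on which $\langle w,y\rangle<U(n)$. Then
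\begin{equation}\label{endpoint}
\lim_{t\uparrow t_1}\big[F(t)-U(n(t))\big]\ge0 .
\end{equation}
This follows from (\ref{Fbound}), since $\langle w,y(t_1)\rangle=U(n(t_1))$ if $t_1<\infty$, and $n(t)\to0$ otherwise.

On $[0,t_1)$ we have $n>0$. Define
\[
\vartheta=\arcsin\frac{\max\{0,\langle w,y\rangle\}}{n},\qquad D=\Theta(n)-\vartheta>0 .
\]
The angle $\vartheta$ is a $1$-Lipschitz function of $y/n$ for the geodesic distance on the unit sphere. Thus $\vartheta$ and $D$ are locally Lipschitz, and $\|\dot y\|^2\ge\dot n^2+n^2\dot\vartheta^2$ almost everywhere. Let $M(r)=r^2\sin\Psi(r)$. By (\ref{Uprime}), $U'-M\Theta'=r\cos\Psi$. The Cauchy--Schwarz inequality now gives
\[
-\dot F=n\|\dot y\|\ge-n\cos\Psi(n)\,\dot n-M(n)\dot\vartheta=-\frac{d}{dt}U(n)+M(n)\dot D .
\]
By Lemma \ref{curve}, $M(n(t))$ is nonnegative and nonincreasing in $t$. Write $n_0=\|x\|$. For each $t<t_1$, the second mean value theorem for integrals yields $t'\in[0,t]$ with
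\[
\int_0^tM(n)\dot D=M(n_0)\big(D(t')-D(0)\big)\ge-M(n_0)D(0).
\]
Integrating the differential inequality and using (\ref{endpoint}), we obtain
\[
U(n_0)-F(0)\le M(n_0)D(0).
\]

On the other hand, $F(0)=n_0\sin\vartheta(0)$, and the sine is strictly concave on $[0,\pi/2]$. Therefore
\[
U(n_0)-F(0)=n_0\big(\sin\Theta(n_0)-\sin\vartheta(0)\big)>n_0\cos\Theta(n_0)\,D(0)\ge M(n_0)D(0).
\]
The last step uses $\Theta+\Psi\le\pi/2$ and $n_0\le1$. This contradiction proves (1).
\end{proof}

\section{Convergence of the Exact Version (\ref{exact})}\label{secexact}

\subsection{Linear Convergence}

For $\gamma\in(0,2)$ and $\sigma>0$, define
\begin{equation}\label{qdef}
q(\gamma,\sigma)=\max_{\zeta\in\Omega}\frac{|\zeta+(1-\gamma)\sigma|}{|\zeta+\sigma|}.
\end{equation}
We first evaluate this maximum and then show that it is the optimal factor.

\begin{lemma}\label{formula}
The equation
\begin{equation}\label{mueq}
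\rho(\mu)^2=(\mu+\sigma)\big(\mu+(1-\gamma)\sigma\big)
\end{equation}
has a unique real root $\mu$, and
\begin{equation}\label{qmu}
q(\gamma,\sigma)=\sqrt{1-\frac{\gamma\sigma}{\mu+\sigma}}=\frac{\rho(\mu)}{\mu+\sigma}\in(0,1).
\end{equation}
Put $\gamma_1=1-\frac1{\sigma^2}$, $\gamma_2=1+\frac1\sigma\big(u_*-\frac{v_*^2}{u_*+\sigma}\big)$ and $\gamma_3=1+\frac1{1+\sigma}$. Then
\[
q(\gamma,\sigma)=\begin{cases}
1-\dfrac{\gamma\sigma}{1+\sigma}, & \gamma\le\gamma_1,\\[3mm]
\sqrt{\dfrac{1+2u_*(1-\gamma)\sigma+(1-\gamma)^2\sigma^2}{1+2u_*\sigma+\sigma^2}}, & \gamma_1\le\gamma\le\gamma_2,\\[4mm]
\dfrac{\cos\theta(s)}{\cos\psi(s)+\sigma},\quad\text{where }\cos\psi(s)=\mu, & \gamma_2\le\gamma\le\gamma_3,\\[3mm]
\gamma-1, & \gamma\ge\gamma_3 .
\end{cases}
\]
\end{lemma}
\begin{proof}
For $\zeta\in\Omega$, let $d_\zeta=2\re\zeta+(2-\gamma)\sigma>0$ and $\mu_\zeta=(|\zeta|^2+(\gamma-1)\sigma^2)/d_\zeta$. Expanding the squares gives $\mu_\zeta+\sigma=|\zeta+\sigma|^2/d_\zeta>0$ and
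\begin{gather*}
\frac{|\zeta+(1-\gamma)\sigma|^2}{|\zeta+\sigma|^2}=1-\frac{\gamma\sigma}{\mu_\zeta+\sigma},\\
|\zeta-t|^2-(t+\sigma)\big(t+(1-\gamma)\sigma\big)=d_\zeta(\mu_\zeta-t)\qquad(t\in\R).
\end{gather*}
Let $\mu=\max_{\Omega}\mu_\zeta$. By the second identity, $\Delta(t)=\rho(t)^2-(t+\sigma)(t+(1-\gamma)\sigma)$ has the sign of $\mu-t$. So $\mu$ is the only root of (\ref{mueq}), and the first identity gives (\ref{qmu}). The two identities also show that any point of $\Omega$ farthest from $\mu$ attains the maximum in (\ref{qdef}).

Evaluating $\Delta$ at $0$, $u_*$ and $1$ shows that $\mu$, $\mu-u_*$ and $\mu-1$ have the signs of $\gamma-\gamma_1$, $\gamma-\gamma_2$ and $\gamma-\gamma_3$, respectively. The four cases now follow from Lemma \ref{radius}.
\end{proof}

\begin{theorem}[Optimal factor]\label{main}
Let $(\partial f)^{-1}$ be Lipschitz continuous at $0$ with modulus $a$, and let $\{z^k\}$ be generated by (\ref{exact}). Then
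\begin{equation}\label{contract}
\|z^{k+1}-z^*\|\le q(\gamma,c_k/a)\,\|z^k-z^*\|
\end{equation}
whenever $\|z^k-J_{c_kT}(z^k)\|\le c_k\tau$, and hence for all large $k$. For any $a$, $c_k$ and $\gamma$, equality holds for some $f$ on $\R^2$ with $\tau=\infty$ and some $z^k\ne z^*$.
\end{theorem}
\begin{proof}
Normalize $f$ and use (\ref{step}) with $\sigma=c_k/a$. If $w^k=0$, then $z^k=z^{k+1}=0$. Otherwise (\ref{contract}) follows from (\ref{iso}) and Theorem \ref{region}(1). By Lemma \ref{known} and $c_k\ge\kappa$, this applies to all large $k$. For equality, let $\zeta$ attain the maximum in (\ref{qdef}), take $f$ from Theorem \ref{region}(2), and let $z^k=\zeta+\sigma$.
\end{proof}

\begin{remark}\label{remppa}
For the original PPA, Lemma \ref{formula} gives
\begin{equation}\label{ppa}
q(1,c/a)=\frac{a}{\sqrt{a^2+2u_*ac+c^2}}\qquad\text{if }\ \frac ca\ge\frac{1-2u_*^2}{u_*}\approx0.64 .
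\end{equation}
For every $\sigma>0$, testing (\ref{qdef}) at $\Gamma(L)$ and using $U(r)>r^2/2$ give
\[
\frac1{1+\sigma}<q(1,\sigma)<\frac1{\sqrt{1+\sigma+\sigma^2}} .
\]
Thus quadratic functions are never the worst case for the PPA, and the bound obtained from \cite{BDNP} is never tight.
\end{remark}

\subsection{The Optimal Relaxation Factor}

By Lemma \ref{curve}, the function $\tan\alpha\,\sin\psi$ increases strictly from $0$ to $\infty$ on $[0,L)$.

\begin{theorem}\label{best}
Given $\sigma>0$, evaluate $\alpha,\theta,\psi$ at the unique $s$ with $\tan\alpha\,\sin\psi=\sigma$.
\begin{itemize}
\item[(1)] The unique minimizer of $q(\cdot,\sigma)$ is
\[
\gamma_{\rm opt}=1+\frac{\cos\alpha\,\sin\theta}{\sin\psi}\in(1,2),
\qquad\text{and}\qquad
q(\gamma_{\rm opt},\sigma)=\cos\alpha<\frac{v_*}{\sqrt{v_*^2+\sigma^2}} .
\]
\item[(2)] Let $\Phi:\R^2\times\R^2\to\R^2$ be any map. There are a closed proper convex $f$ on $\R^2$, with $(\partial f)^{-1}$ Lipschitz continuous at $0$ with modulus $1$ and $\tau=\infty$, and a point $z\ne z^*$ such that
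\[
\|\Phi(z,J_{\sigma\partial f}(z))-z^*\|\ge\cos\alpha\,\|z-z^*\| .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(1) Let $\mu=\cos\psi$. Lemma \ref{radius} gives $\cos\theta=\rho(\mu)>\cos\psi$. So $\theta<\psi$, and $\gamma_{\rm opt}\in(1,2)$. From $\alpha=\theta+\psi$ we get
\[
\mu+\sigma=\frac{\cos\theta}{\cos\alpha},\qquad
\mu+(1-\gamma_{\rm opt})\sigma=\cos\psi-\sin\alpha\sin\theta=\cos\alpha\cos\theta .
\]
Hence $\mu$ solves (\ref{mueq}), and (\ref{qmu}) gives $q(\gamma_{\rm opt},\sigma)=\cos\alpha$. The stated bound holds because $\tan\alpha=\sigma/\sin\psi>\sigma/v_*$.

Let $\zeta=\Gamma(s)$. By (\ref{trig}), $\zeta+\sigma=\cos\theta\tan\alpha\,(\sin\alpha+i\cos\alpha)$. So for every $\gamma$,
\[
|\zeta+(1-\gamma)\sigma|\ge\im\zeta=\cos\alpha\,|\zeta+\sigma| .
\]
Equality requires $(\gamma-1)\sigma=\re\zeta=\sin\alpha\sin\theta$, that is, $\gamma=\gamma_{\rm opt}$.

(2) Take $f_0\in\F(\CC)$ with $1\in\partial f_0(\zeta)$, and let $f_+(y)=f_0(y+\zeta)$ and $f_-(y)=f_+(\bar y)$. The resolvents of both functions map $z=\sigma$ to $0$, so $\Phi$ returns the same point for both. Their minimizers $-\zeta$ and $-\bar\zeta$ are $2\im\zeta$ apart. One of them is therefore at distance at least $\im\zeta$ from the returned point. Both are at distance $|\zeta+\sigma|$ from $z$.
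\end{proof}

\begin{remark}
For $c=a$, the smallest value of (\ref{mono}) is about $0.707$, and the bound from \cite{BDNP} is about $0.577$. The optimal factor is about $0.565$ at $\gamma=1$ and about $0.480$ at $\gamma_{\rm opt}\approx1.41$.
\end{remark}

\begin{remark}
A fixed $\gamma\ne1$ rules out superlinear convergence in general \cite[Section 6]{TY}. A vanishing over-relaxation, however, improves it. Since $\rho(u_*)=v_*$, the choice $\gamma_k=1+u_*a/c_k$ (with $c_k>u_*a$) has factor at most $v_*a/c_k$. The optimal factor for $\gamma=1$ is asymptotic to $a/c_k$ as $c_k\to\infty$.
\end{remark}

\subsection{Tightness along a Single Sequence}

The example in Theorem \ref{main} attains the bound at one step. One might still hope that each fixed sequence eventually contracts by a smaller factor. This is not so.

\begin{theorem}\label{orbit}
For every $\gamma\in(0,2)$ and $\sigma>0$ there are $f\in\F(\R^2)$ and a sequence generated by (\ref{exact}) with $c_k\equiv\sigma$ such that $z^k\ne0$ for all $k$ and
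\[
\limsup_{k\to\infty}\frac{\|z^{k+1}\|}{\|z^k\|}=q(\gamma,\sigma).
\]
\end{theorem}
\begin{proof}
We insert nearly extremal blocks into the conjugate function at smaller and smaller scales. For a convex $h:\CC\to\R$, a step of (\ref{exact}) for $h^*$ is $G_h(z)=z-\gamma\sigma w$, where $w$ is the unique solution of $z\in\partial h(w)+\sigma w$. The step does not change if $h$ is replaced by a convex function that agrees with it near $w$.

Fix $\beta\in(0,\frac12)$ such that $\lambda=1-\gamma\sigma/(\sigma+\beta)\ne0$. Note that $|\lambda|<1$. Call $h$ \emph{regular with center $m$} if
\begin{itemize}
\item[(i)] $h(w)=h(0)+\langle m,w\rangle+\frac\beta2|w|^2$ near $0$;
\item[(ii)] for some $\nu<1$, we have $|y-m|\le\nu|w|$ whenever $y\in\partial h(w)$.
\end{itemize}
In that case all orbits of $G_h$ converge to $m$, by Theorem \ref{main}. Also $w=0$ exactly when $z=m$, and $G_h(z)-m=\lambda(z-m)$ for $z$ near $m$.

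\emph{Step 1: a block.} Let $\zeta=\nu\zeta'$ with $\zeta'\in\Omega'$ and $\nu\in(\frac12,1)$. Take the path $y$ from $\zeta'$ given by Lemma \ref{paths}, and let $\varepsilon=\re\zeta'-C_y(\infty)>0$. Theorem \ref{interp} applies to the triple $(\zeta',1,\re\zeta'-\varepsilon)$. The resulting function $h_0$ in (\ref{hdef}) is admissible and $1$-Lipschitz, with $h_0(0)=0$, $h_0(1)=\varepsilon$ and $\zeta'\in\partial h_0(1)$. Put
\[
\eta(w)=\max_{|p|\le\varepsilon/4}\Big\{\langle w,p\rangle-\frac{|p|^2}{2\beta}\Big\},\qquad
h_\zeta(w)=\max\Big\{\nu h_0(w),\ \eta(w)+\frac\varepsilon4,\ \frac\beta2|w|^2-1\Big\}.
\]
The first entry is the largest at $w=1$, the second near $0$, and the third for $|w|\ge R$ with $R$ large. Hence $h_\zeta$ is regular with center $0$, and $\zeta\in\partial h_\zeta(1)$.

The map $G=G_{h_\zeta}$ is continuous and $G-\lambda I$ is bounded. By Brouwer's theorem $G$ is onto. Since $|G(z)|\le q|z|$ with $q<1$, successive preimages of $\zeta+\sigma$ tend to infinity. So there is $z'$ with $|z'|>(\sigma+\beta)R$ whose orbit contains the step from $\zeta+\sigma$ to $\zeta+(1-\gamma)\sigma$.

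\emph{Step 2: avoiding termination.} Let $h$ be regular with center $m$, and suppose that the orbit of $z^0=1$ first equals $m$ at index $N$. Choose a disc $|w|\le\delta$ on which (i) holds and which contains none of $w^0,\dots,w^{N-1}$. Let $\chi$ be smooth, supported inside this disc and equal to $1$ near $0$. Add $\langle b,w\rangle\chi(w)$ to $h$, with $b\ne0$ small. On the disc the new Hessian lies between $0$ and $\frac12I$. Outside it, $|y-m-b|\le(\nu+|b|/\delta)|w|$ for $y\in\partial h(w)$. So the new function is convex and regular with center $m+b$. The iterates $z^0,\dots,z^N$ are unchanged, and $z^{N+j}-(m+b)=-\lambda^jb\ne0$ for all $j\ge0$.

\emph{Step 3: inserting a block.} Let $h$ be regular with center $m$, and let $z^k\ne m$ for all $k$. For a large $k$ put $b=(z^k-m)/z'$, and replace the term $\frac\beta2|w|^2$ in (i) by $|b|^2(h_\zeta(w/b)+1)$. This changes $h$ only on the disc $|w|\le R|b|$. For large $k$ this disc lies inside the neighborhood in (i), and
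\[
R|b|<\frac{|z^k-m|}{\sigma+\beta}=|w^k|=\min_{j\le k}|w^j| .
\]
The new function is locally convex, hence convex, and it is regular with center $m$. The iterates $z^0,\dots,z^k$ are unchanged. The subdifferential of $|b|^2h_\zeta(\cdot/b)$ at $w$ is $b\,\partial h_\zeta(w/b)$. Hence, for $b$ small enough, $z^{k+j}=m+bG^j(z')$ for all $j\ge0$. The orbit thus contains a step whose ratio of distances to $m$ is $|\zeta+(1-\gamma)\sigma|/|\zeta+\sigma|$. All vectors $w^j$ up to and including this step are nonzero.

\emph{Step 4: the limit.} Start from $\frac\beta2|w|^2$. Repeat Step 2 (when needed) and Step 3 with points $\zeta_1,\zeta_2,\dots$ that tend to a maximizer in (\ref{qdef}). After the $j$th round, freeze the orbit up to and including the step just produced. Make all later changes in a closed disc of radius less than $1/j$ that contains none of the frozen $w^k$. Take the shifts in Step 2 so small that the centers converge to some $m_\infty$, and that the $j$th ratio changes by less than $1/j$ when distances are measured from $m_\infty$.

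The successive functions stabilize at each $w\ne0$ and are uniformly Lipschitz on bounded sets. They therefore converge to some $h_\infty$, and $h_\infty-\langle m_\infty,\cdot\rangle$ is admissible. The orbit for $h_\infty$ contains all the frozen steps, so no $w^k$ vanishes. After translating by $m_\infty$ and normalizing, the upper limit is at least $q$. By Theorem \ref{main} it equals $q$.
\end{proof}

\section{Convergence of the Inexact Version (\ref{inexact})}\label{secinexact}

The perturbation argument of \cite{Rock,TY} carries the new factor over to (\ref{inexact}).

\begin{theorem}\label{thminexact}
Let $(\partial f)^{-1}$ be Lipschitz continuous at $0$ with modulus $a$, and let $\{z^k\}$ be generated by (\ref{inexact}). For all large $k$,
\[
\|z^{k+1}-z^*\|\le\frac{q(\gamma,c_k/a)+\gamma\delta_k}{1-\gamma\delta_k}\,\|z^k-z^*\| .
\]
For $c_k\equiv c$, the limiting factor $q(\gamma,c/a)$ cannot be reduced.
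\end{theorem}
\begin{proof}
Let $\hat z$ be the result of an exact step from $z^k$. By Lemma \ref{known} and Theorem \ref{main}, $\|\hat z-z^*\|\le q(\gamma,c_k/a)\|z^k-z^*\|$ for large $k$. By (\ref{inexact}),
\[
\|z^{k+1}-\hat z\|\le\gamma\delta_k\big(\|z^k-z^*\|+\|z^{k+1}-z^*\|\big).
\]
Adding the two bounds proves the estimate once $\gamma\delta_k<1$. Exact steps satisfy (\ref{inexact}), so the last claim follows from Theorem \ref{orbit}.
\end{proof}

\section{Discussion of the R-linear Convergence}\label{secR}

The worst steps need not follow one another, so the average rate may be better than $q$. For (\ref{exact}) with $c_k\equiv\sigma$, define
\[
\bar q(\gamma,\sigma)=\sup\ \limsup_{k\to\infty}\|z^k\|^{1/k}.
\]
The supremum is over all Hilbert spaces, all normalized $f$ and all $z^0$. By Theorem \ref{main}, $\bar q\le q$.

\subsection{Large Proximal Parameters}

For large $\sigma$, the constants $u_*$ and $v_*$ also govern the average rate.

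\begin{theorem}\label{large}
As $\sigma\to\infty$,
\[
\frac1{\bar q(1,\sigma)}=\sigma+u_*+o(1),\qquad \inf_{0<\gamma<2}\bar q(\gamma,\sigma)=\frac{v_*+o(1)}{\sigma}.
\]
Both statements remain true if only $H=\R^2$ is allowed.
\end{theorem}
\begin{proof}
The upper bounds on $\bar q$ follow from (\ref{ppa}) and Theorem \ref{best}. For the lower bounds, fix $\zeta$ with $|\zeta|=1$, $\re\zeta>u_*$ and $\im\zeta>0$. Then $\zeta\in\Omega'$. Let $y$ be the path of Lemma \ref{paths} and put $2\varepsilon=\re\zeta-C_y(\infty)>0$.

Let $\omega\in\CC$ with $0<|\omega|\le\varepsilon$. We apply Theorem \ref{interp} to the triples
\[
\big(\omega^k\zeta,\ \omega^k,\ |\omega|^{2k}(\re\zeta-\varepsilon)\big),\qquad k\ge0,
\]
with the paths $\omega^ky$. Here $\ell_j=\langle\omega^j,\cdot\rangle-\varepsilon|\omega|^{2j}$, so $\ell(0)=0$. Extend this formula to all $j\in\mathbb Z$. Then $\ell_j(\omega^ky)=|\omega|^{2k}\ell_{j-k}(y)$, and it suffices to check
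\[
\max\{0,\ell_j(y(t))\}+C_y(t)\le\re\zeta-\varepsilon\qquad(j\in\mathbb Z).
\]
We have $C_y\le\re\zeta-2\varepsilon$. For $j=0$, use Lemma \ref{paths}. For $j\ge1$, use $\ell_j(y)\le|\omega|\le\varepsilon$. For $j\le-1$, use $\ell_j(y)\le|\omega|^j(1-\varepsilon|\omega|^j)\le0$. Hence some $f\in\F(\CC)$ has $\omega^k\in\partial f(\omega^k\zeta)$ for all $k\ge0$.

Suppose $0\le(\gamma-1)\sigma\le1$ and $\sigma\ge2/\varepsilon$, and take $\omega=(\zeta+(1-\gamma)\sigma)/(\zeta+\sigma)$. Then
\[
\frac{\im\zeta}{1+\sigma}\le|\omega|\le\frac2\sigma\le\varepsilon .
\]
The sequence $z^k=\omega^k(\zeta+\sigma)$ satisfies (\ref{step}), so $\bar q\ge|\omega|$. For $\gamma=1$ this gives $1/\bar q\le|\zeta+\sigma|=\sigma+\re\zeta+o(1)$.

If $\gamma<1$, the function $\frac12|\cdot|^2$ gives $\bar q\ge1/(1+\sigma)$. If $(\gamma-1)\sigma>1$, the indicator function of $\{0\}$ gives $\bar q\ge\gamma-1>1/\sigma$. Letting first $\sigma\to\infty$ and then $\zeta\to u_*+iv_*$ proves both statements.
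\end{proof}

\subsection{Small Proximal Parameters}

For small $\sigma$ the two factors differ at first order. Both are larger than the factor $1-\gamma\sigma+O(\sigma^2)$ of the quadratic function $\frac12\|\cdot\|^2$.

\begin{theorem}\label{small}
For fixed $\gamma\in(0,2)$, as $\sigma\to0$,
\[
q(\gamma,\sigma)=1-\frac{\gamma\sigma}2+o(\sigma),\qquad
\bar q(\gamma,\sigma)=1-\frac{\gamma\sigma}{\sqrt2}+O(\sigma^2).
\]
\end{theorem}
\begin{proof}
Let $\Delta$ be as in the proof of Lemma \ref{formula}, and fix $t<1$. By Lemma \ref{radius}, $\Delta(t)>0>\Delta(1)$ for small $\sigma$. So $\mu\to1$, and (\ref{qmu}) gives the first expansion.

\emph{Upper bound on $\bar q$.} Use (\ref{step}), and put $W_k=\|w^k\|^2$ and $D_k=\|w^k-w^{k+1}\|^2$. We have
\begin{equation}\label{xdiff}
x^k-x^{k+1}=\sigma\big(w^{k+1}+(\gamma-1)w^k\big).
\end{equation}
Monotonicity of $\partial f$ then gives $0\le(2-\gamma)D_k\le\gamma(W_k-W_{k+1})$. Let $B=\max\{1,1/(2-\gamma)\}$. By convexity,
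\begin{align*}
f(x^k)-f(x^{k+1})&\ge\langle w^{k+1},x^k-x^{k+1}\rangle
=\sigma\Big[\gamma W_k-\tfrac{\gamma+1}2(W_k-W_{k+1})-\tfrac{\gamma-1}2D_k\Big]\\
&\ge\sigma\big[\gamma W_k-B(W_k-W_{k+1})\big].
\end{align*}
So $E_k=f(x^k)+B\sigma W_k\ge0$ satisfies $E_{k+1}\le E_k-\gamma\sigma W_k$. Since $\langle w^k,x^k\rangle\ge f(x^k)$, we also have
\[
\|z^{k+1}\|^2\le\|z^k\|^2-2\gamma\sigma\langle w^k,x^k\rangle\le\|z^k\|^2-2\gamma\sigma E_k+2B\gamma\sigma^2W_k .
\]
For large $k$, the assumption gives $\|z^k\|^2\le(1+\sigma)^2W_k$. Let $K=\sqrt2(1+\sigma)^2+2B\sigma$ and $V_k=\|z^k\|^2+KE_k$. Since $K\ge\sqrt2$,
\[
V_k-V_{k+1}\ge2\gamma\sigma E_k+\sqrt2\,\gamma\sigma\|z^k\|^2\ge\frac{2\gamma\sigma}{K}V_k .
\]
Thus $\bar q^{\,2}\le1-2\gamma\sigma/K=1-\sqrt2\gamma\sigma+O(\sigma^2)$.

\emph{Lower bound for $\gamma\ge1$.} For small $\sigma$, let $\lambda$ be the larger root of $\lambda(1-\lambda)=\sqrt2\gamma\sigma$. Then $\lambda=1-\sqrt2\gamma\sigma+O(\sigma^2)$, and it suffices to show $\bar q\ge\sqrt\lambda$. Let $\{e_n\}_{n\ge0}$ be orthonormal, and define
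\[
w^k=\sqrt{1-\lambda}\sum_{n\ge k}\lambda^{n/2}e_n,\qquad z^k=\gamma\sigma\sum_{j\ge k}w^j,\qquad x^k=z^k-\sigma w^k .
\]
Then $\langle w^j,w^k\rangle=\lambda^{\max\{j,k\}}$. Put $\Lambda=\gamma/(1-\lambda)-1$ and $f_k=\sigma\Lambda\lambda^k$. Summing geometric series gives
\[
\langle w^j,x^k\rangle=f_k\quad(j\le k),\qquad
\langle w^{k+n},x^k\rangle=\sigma\lambda^{k+n}(\Lambda+\gamma n)\quad(n\ge0).
\]
Since $\gamma\ge1$, we have $\Lambda(1-\lambda)=\gamma-1+\lambda\ge\gamma\lambda$. Bernoulli's inequality then gives $\Lambda\lambda^{-n}\ge\Lambda+\gamma n$. For the triples $(x^k,w^k,f_k)$ we therefore have $\ell_j=\langle w^j,\cdot\rangle$, $\ell(0)=0$ and $\ell(x^k)=f_k$. Moreover,
\[
\|x^k\|^2\le\|z^k\|^2=\gamma^2\sigma^2\lambda^k\frac{1+\lambda}{(1-\lambda)^2}\le\lambda^{k+2},
\qquad \|x^k-x^{k+1}\|\le\gamma\sigma\lambda^{k/2},
\]
where the last bound comes from (\ref{xdiff}).

Consider the polygonal path through $x^k,x^{k+1},\dots$. Traversing a fraction $t$ of the segment $[x^j,x^{j+1}]$ costs at most $t\gamma\sigma\lambda^{j+1}\le t(f_j-f_{j+1})$. At the point reached, $\ell\le f_j-t(f_j-f_{j+1})$ by convexity. So (\ref{pathcond}) holds, and some $f\in\F(H)$ interpolates the triples. For this $f$ the sequence $\{z^k\}$ satisfies (\ref{step}), and $\|z^k\|=\lambda^{k/2}\|z^0\|$.

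\emph{Lower bound for $\gamma<1$.} Take the preceding example for the parameters $(1,\gamma\sigma)$. It has the same $\lambda$, and $x^k-x^{k+1}=\gamma\sigma w^{k+1}$. For $j\le k$ we have $f\ge\ell_j$ and $f(x^k)=\ell_j(x^k)$, so $w^j\in\partial f(x^k)$. Define
\[
\hat w^0=w^0,\qquad \hat w^{k+1}=(1-\gamma)\hat w^k+\gamma w^{k+1},\qquad \hat z^k=x^k+\sigma\hat w^k .
\]
The vector $\hat w^k$ is a convex combination of $w^0,\dots,w^k$, so it lies in $\partial f(x^k)$. Also $\hat z^{k+1}=x^k+(1-\gamma)\sigma\hat w^k$. Thus $\{\hat z^k\}$ satisfies (\ref{step}) with the parameters $(\gamma,\sigma)$. Finally, $\|\hat z^k\|\ge\|x^k\|=\lambda^{k/2}\|x^0\|>0$.
\end{proof}

\section{Application to ALM}\label{secalm}

Consider $\min\{\phi(\xi):A\xi=b\}$, where $\phi$ is closed, proper and convex on $\R^n$ and $A\in\R^{m\times n}$. The generalized ALM treated in \cite[Section 7]{TY} is
\begin{equation}\label{alm}
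\xi^{k+1}\in\operatorname*{arg\,min}_\xi\Big\{\phi(\xi)-\langle p^k,A\xi\rangle+\frac{c_k}2\|A\xi-b\|^2\Big\},
\qquad p^{k+1}=p^k-\gamma c_k(A\xi^{k+1}-b).
\end{equation}
We assume that the subproblems have solutions. The dual problem is to minimize $f(p)=\phi^*(A^\top p)-\langle b,p\rangle$.

\begin{corollary}
Let $(\partial f)^{-1}$ be Lipschitz continuous at $0$ with modulus $a$, and let $p^*$ minimize $f$. Then the multipliers in (\ref{alm}) satisfy
\[
\|p^{k+1}-p^*\|\le q(\gamma,c_k/a)\,\|p^k-p^*\|\qquad\text{for all large }k .
\]
For $c_k\equiv c$ and any $\gamma\in(0,2)$, there is such a problem with $m=n=2$ on which the upper limit of the error ratios equals $q(\gamma,c/a)$. In particular, the multiplier step length with the best worst-case factor is $\gamma_{\rm opt}c\in(c,2c)$.
\end{corollary}
\begin{proof}
We use the dual interpretation of \cite{RockALM}. Let $\tilde p=p^k-c_k(A\xi^{k+1}-b)$. Optimality of $\xi^{k+1}$ gives $\xi^{k+1}\in\partial\phi^*(A^\top\tilde p)$, and hence $A\xi^{k+1}-b\in\partial f(\tilde p)$. So $\tilde p=J_{c_k\partial f}(p^k)$, and Theorem \ref{main} applies. Every closed proper convex $f$ on $\R^2$ arises from $A=I$, $b=0$ and $\phi=f^*$. The remaining claims thus follow from Theorems \ref{orbit} and \ref{best}.
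\end{proof}

\section{Conclusion}\label{concl}

For convex functions, the region $\Omega$ describes exactly what Rockafellar's condition says about one subgradient. It yields the optimal Q-linear factor of the generalized PPA and of the generalized ALM for all parameters. It also shows that a suitable over-relaxation always improves the worst case, which is false for general monotone operators.

Three questions remain. We have determined the R-linear factor $\bar q$ only asymptotically. Our lower bound on $\bar q$ for small $\sigma$ uses an infinite-dimensional space, and we do not know the constant in a fixed dimension. Finally, the proof of Theorem \ref{region} uses the uniqueness of the minimizer, so it does not cover Luque's condition \cite{Luque} for larger solution sets.

\end{document}
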